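# Tight Bounds for Greedy Teaching of a Forgetful Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a teacher lose by always showing the flashcard with the largest marginal gain? Hunziker et al. proposed this rule for teaching $n$ concepts in $T$ steps, and bounded its approximation ratio through instance-dependent quantities. We determine the worst-case ratio for *regular* half-life regression learners: concepts are independent, offsets are zero, and a failed recall adds between a fixed positive fraction and all of what a successful one adds to the log half-life. The ratio is
$$\Theta\left(\max\left\{\frac1n,\ \frac{\log\log T}{\log T}\right\}\right).$$
The guarantee allows concepts of different difficulties and random responses. For identical regular concepts of memory strength $a$, with $(\log T)^2/T\ll a\ll\log T\ll n$, we also find the greedy and optimal utilities to first order. In this range we obtain a necessary and sufficient condition for reaching a target utility, answering a question of Hunziker et al. With fixed parameters and sufficiently many identical concepts, greedy attains asymptotically half of the optimum. Further examples show the limits of lookahead, and show that greedy can collapse without regularity.

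## 1 Introduction

A flashcard application must divide a learner's time between new material and material that is fading. Hunziker et al. [2] formulated this task as maximizing the area under the learner's recall curves. They proposed a greedy teacher and found that it compares well with common heuristics, both in simulations and with human learners.

Their analysis rests on approximate diminishing returns. However, in the half-life regression (HLR) model [7], a review multiplies the half-life of a memory, so successive reviews can have exponentially *increasing* returns. Their second guarantee for HLR learners requires memory strength at least $\log T$, so that a single exposure already gives a half-life as long as the session. They leave open the problem of bounding the greedy or optimal utility from above, for example by a necessary condition for reaching a target utility.

We therefore ask: *what is the best guarantee that the greedy teacher can have, and where does it lose time?*

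### 1.1 Overview of our approach

We count the steps that each teacher spends on a concept. To keep about $m$ concepts in memory, a good teacher raises their half-lives to a little more than $m$ and then revisits them occasionally. The greedy teacher values each review as though no further review will occur. It therefore keeps reinforcing a concept until the half-life is polynomial in $T$. Since half-lives grow geometrically, this suggests a loss of order $\log T/\log m$.

In §2 we define the class of regular learners, which contains the parameter settings of the simulation section and the user studies of [2]. In §3 we show that greedy never loses more than this order on the class, and we give a matching example. We then compute the utilities for identical concepts in the parameter range stated in the abstract. In §4 we give counterexamples to two natural extensions. All proofs are in the appendix.

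## 2 The Teaching Model

We use the model of [2]. Logarithms are to base 2, and $L=\log T$ throughout.

### 2.1 Problem setup

At each step $t=1,\dots,T$, the teacher shows one of $n$ concepts and observes whether the learner recalls it. A policy may depend on all earlier responses and on the learner's parameters.

### 2.2 Learner's memory model

Concept $i$ has parameters $\theta_i=(a_i,b_i,c_i)$. After $n_+$ successful and $n_-$ failed recalls of this concept, its half-life and recall probability are
$$h_i=2^{a_in_++b_in_-+c_i},\qquad p_i=2^{-d_i/h_i}.$$
Here the *age* $d_i\ge1$ is the number of steps since it was last shown. As in the proof of [2, Theorem 5], an unseen concept has $p_i=0$. Quantities "at step $t$" are evaluated just before that step's flashcard is shown.

**Definition 1 (Regular learner).** For $\kappa\ge1$, a learner is *$\kappa$-regular* if $c_i=0$ and $0<b_i\le a_i\le\kappa b_i$ for every $i$.

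Different concepts may have arbitrarily different parameters, and these may depend on $T$. The settings $(10,5,0)$, $(3,1.5,0)$ and $(6,2,0)$ used in [2] are all 3-regular.

### 2.3 The teaching objective

Let $V_t=\sum_i p_i$ be the total recall at step $t$. The utility of a policy $\pi$ is
$$F(\pi)=\frac1{nT}\,\mathbb E\sum_{t=2}^{T+1}V_t .$$
We write $\pi^*$ for an optimal policy. Then $v^*=nF(\pi^*)$ is the average number of concepts that an optimal teacher keeps in memory.

## 3 Teaching Algorithm and Analysis

The *value* of a partial history is the sum $\sum_{t=2}^{T+1}V_t$ that would result if no more flashcards were shown. The *gain* of a concept is the expected increase in value from showing it next. Put $R=T-t+1$ and $S_R(h)=\sum_{j=1}^R2^{-j/h}$. The gain at step $t$ is
$$\Delta_i=p_iS_R(2^{a_i}h_i)+(1-p_i)S_R(2^{b_i}h_i)-p_iS_R(h_i).\tag{1}$$
The greedy policy $\pi^{\rm g}$ of [2, Algorithm 1] shows a concept of largest gain. Our results hold for every tie-breaking rule.

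### 3.1 Theoretical guarantees

Our first result needs no assumption of diminishing returns.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $T\ge20$ and every $\kappa$-regular learner,*
$$F(\pi^{\rm g})\ \ge\ \frac{c}{\kappa^2}\cdot\frac{\log(v^*\log T)}{\log T}\;F(\pi^*).$$

For fixed $\kappa$, this is a constant-factor guarantee whenever $v^*\ge T^{\Omega(1)}$. The next example shows that no constant factor holds over the whole class.

**Theorem 2.** *Let $T$ be sufficiently large, $n\ge3$ and $\alpha=L/(2T)$. Give two concepts the parameters $(\alpha,\alpha,0)$ and all others the parameters $(\alpha/8,\alpha/8,0)$. Then*
$$nF(\pi^{\rm g})\le5,\qquad nF(\pi^*)\ge\frac14\min\left\{n,\left\lfloor\frac{L}{64\log L}\right\rfloor\right\}.$$

For a regular learner, the concept just shown has recall at least $1/2$. Hence $1/2\le nF(\pi^{\rm g})\le v^*\le n$. Together with the two theorems, this determines the worst case.

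**Corollary 3.** *Fix $\kappa\ge1$. For all $n$ and all sufficiently large $T$, the infimum of $F(\pi^{\rm g})/F(\pi^*)$ over $\kappa$-regular learners is*
$$\Theta_\kappa\left(\max\left\{\frac1n,\frac{\log\log T}{\log T}\right\}\right).$$

For comparison, the factor in [2, Corollary 3] is $(1-e^{-\gamma\omega})/\omega$, which is at most the submodular coefficient $\gamma$ for nonnegative curvature $\omega$. With fixed parameters $(a,a,0)$, an unseen concept has gain $O(1)$. After about $L/a$ showings it has gain $\Omega(T)$, by Lemma 8(d). Thus $\gamma=O(1/T)$ even for these learners.

### 3.2 Analysis for identical concepts

For identical concepts we can find the leading constants. Define
$$\Psi(x)=\int_0^1\min\{1,s/x\}\,ds=\begin{cases}1-x/2,&0<x\le1,\\ 1/(2x),&x\ge1.\end{cases}$$

**Theorem 4.** *Fix $\kappa$ and let $T\to\infty$. Suppose all concepts share the $\kappa$-regular parameters $(a,b,0)$, where $n,a,b$ may depend on $T$ and*
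$$n/L\to\infty,\qquad aT/L^2\to\infty,\qquad a/L\to0.$$
*Then*
$$F(\pi^{\rm g})\sim\Psi\left(\frac{n\log(aT^2)}{aT}\right),\qquad F(\pi^*)\sim\Psi\left(\frac{n\log(aT)}{aT}\right).$$

Since $\Psi$ is continuous and strictly decreasing, we obtain a condition of the kind requested in [2].

**Corollary 5.** *Under the assumptions of Theorem 4, fix $\epsilon\in(0,1/2]$.*

1. *Greedy has utility at least $1-\epsilon-o(1)$ if and only if*
$$a\ge(1-o(1))\,\frac{n\log(aT^2)}{2\epsilon T}.$$
2. *The same statement holds for the optimal policy, with $\log(aT)$ in place of $\log(aT^2)$.*
3. *If $a,b$ are fixed and $n\ge aT/L$, then $F(\pi^{\rm g})/F(\pi^*)\to1/2$.*

So, for fixed parameters, greedy performs like an optimal teacher whose learner has half the memory strength.

Theorem 4 also shows that the dependence on $v^*$ in Theorem 1 has the right order. For $n\ge T$, it gives $v^*\sim aT/(2\log(aT))$ and a ratio asymptotic to $\log(aT)/\log(aT^2)$, throughout the permitted range of $a$.

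## 4 Examples

**Looking ahead.** One might try to remove the factor of two by planning several steps at once. When $a_i=b_i$, the value of a history does not depend on the responses. The *$k$-step teacher* then finds a plan of $\min\{k,R\}$ further flashcards with maximum value, shows its first card, and plans again.

**Theorem 6.** *Fix $a>0$ and $\delta\in(0,1)$. Let $n\ge T$ concepts have parameters $(a,a,0)$. If $1\le k\le\delta L/a$, then the $k$-step teacher has utility at most*
$$\left(\frac1{2-\delta}+o(1)\right)F(\pi^*).$$

In particular, lookahead of depth $o(\log T)$ cannot improve the asymptotic ratio $1/2$ on these instances.

**Dropping regularity.** Allowing either $b=0$ or an arbitrary offset destroys the guarantee, even for identical concepts.

**Proposition 7.** *Let $2L\le n\le T/L^2$. Suppose all concepts have parameters $(1/2,0,0)$, or all have parameters $(1,1,-L-3)$. Then $F(\pi^{\rm g})\le2/n$ for large $T$, while $F(\pi^*)\to1$.*

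## 5 Related Work

**Optimal scheduling with spaced repetition models.** The HLR model is due to Settles and Meeder [7]. The objective, the greedy rule and the threshold question come from Hunziker et al. [2], the closest earlier work. Novikoff, Kleinberg and Strogatz [4] bound the rate at which material can be introduced under prescribed spacing constraints. Our counting bound for arbitrary teachers is in the same spirit. Reddy et al. [5] study throughput in an approximate queueing model, and Tabibian et al. [8] optimize review intensities in continuous time. Training a card to a target half-life, which our comparison policy does, also appears in Ye et al. [9].

**Myopic and planning teachers.** Nioche et al. [3] compare myopic and planning teachers empirically. Schill [6] describes an index policy for a discounted recall objective under a different memory model. We know of no earlier tight approximation ratio for the greedy rule of [2] on HLR learners.

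**Sequence optimization.** The analysis in [2] extends the curvature bounds of Zhang et al. [10]. Bian et al. [1] give tight examples for related bounds on set functions. Those examples are free to choose the objective function, whereas ours must be realized by an HLR learner.

## 6 Conclusions

For regular HLR learners with many concepts, greedy teaching has worst-case ratio $\Theta(\log\log T/\log T)$. For a large deck of identical concepts with fixed parameters, it loses a factor of two, because it trains half-lives to about $T^2$ when about $T$ would suffice. These results are asymptotic and do not contradict the good performance observed in short sessions in [2]. We have not determined the leading constant in Corollary 3 or the best dependence on $\kappa$.

## References

[1] A. A. Bian, J. M. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

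[2] A. Hunziker, Y. Chen, O. Mac Aodha, M. Gomez Rodriguez, A. Krause, P. Perona, Y. Yue, A. Singla. Teaching multiple concepts to a forgetful learner. *NeurIPS*, 2019. arXiv:1805.08322.

[3] A. Nioche, P.-A. Murena, C. de la Torre-Ortiz, A. Oulasvirta. Improving artificial teachers by considering how people learn and forget. *IUI*, 2021.

[4] T. P. Novikoff, J. M. Kleinberg, S. H. Strogatz. Education of a model student. *PNAS*, 2012.

[5] S. Reddy, I. Labutov, S. Banerjee, T. Joachims. Unbounded human learning: Optimal scheduling for spaced repetition. *KDD*, 2016.

[6] A. Schill. Interpretable memory models for spaced repetition. arXiv:2610.10548, 2026.

[7] B. Settles, B. Meeder. A trainable spaced repetition model for language learning. *ACL*, 2016.

[8] B. Tabibian, U. Upadhyay, A. De, A. Zarezade, B. Schölkopf, M. Gomez-Rodriguez. Enhancing human learning via spaced repetition optimization. *PNAS*, 2019.

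[9] J. Ye, J. Su, Y. Cao. A stochastic shortest path algorithm for optimizing spaced repetition scheduling. *KDD*, 2022.

[10] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran. String submodular functions with curvature constraints. *IEEE Transactions on Automatic Control*, 2016.

## Appendix A: List of Appendices

- Appendix B establishes three lemmas used throughout.
- Appendix C proves Theorems 1, 2, 4 and 6 and Proposition 7.

## Appendix B: Notation and Basic Estimates

Except in the proof of Proposition 7, the learner is regular. Half-lives are then at least 1 and never decrease. Seen concepts always have distinct ages. We often use
$$\tfrac12\min\{1,x\}\le1-2^{-x}\le x\qquad(x\ge0).$$

Write $S(h)=S_\infty(h)$, so that $S_R(h)=S(h)(1-2^{-R/h})$. Dropping the concept index, (1) gives
$$S_R(2^bh)-pS_R(h)\ \le\ \Delta\ \le\ S_R(2^ah)-pS_R(h).\tag2$$
An unseen concept has gain $S_R(2^b)$. For a seen concept,
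$$(1-p)S_R(h)=S_d(h)(1-2^{-R/h}).\tag3$$

Let $G_t=\max_i\Delta_i$ at step $t$ of greedy, and let $v=nF(\pi^{\rm g})$. The increments in value telescope, so
$$\mathbb E\sum_{t=1}^TG_t=Tv.\tag4$$

**Lemma 8.** *For $h\ge1$, $b>0$ and integers $R\ge1$:*

- *(a) $h\le S(h)\le1+\frac32(h-1)\le\frac32h$, and $0<S_R'(h)\le\frac32$.*
- *(b) $S_R'(h)\ge1$ if $h\le R/4$.*
- *(c) $S_R(h)\ge\frac12\min\{h,R\}$.*
- *(d) $S_R(2^bh)-S_R(h)\ge\frac1{300}\min\{b,1\}\min\{h,R^2/h\}$.*

*Proof.* We have $S(1)=1$ and $S'(h)=(y/\sinh y)^2/\ln2$, where $y=\ln2/(2h)$. So $S'$ increases from $2\ln2$ to $1/\ln2$. Termwise comparison gives $0<S_R'\le S'$. This proves (a), and (c) follows from $S_R(h)\ge h(1-2^{-R/h})$.

For (b), put $x=R\ln2/h\ge4\ln2$. Then
$$S_R'(h)=S'(h)(1-e^{-x})-\frac{S(h)}hxe^{-x}\ge2\ln2\cdot\frac{15}{16}-\frac32\cdot\frac{4\ln2}{16}>1.$$

If $h>R/4$, then
$$S_R'(h)=\frac{\ln2}{h^2}\sum_{j\le R}j2^{-j/h}\ge\frac{R^2}{50h^2}.$$
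Thus $S_R'(h)\ge\frac1{50}\min\{1,R^2/h^2\}$ for all $h\ge1$. Integrating from $h$ to $2^{\min\{b,1\}}h\le2h$ gives (d). ∎

**Lemma 9 (Counting bound).** *In every history, for every $x>1$,*
$$V_t\le\tfrac32x+|\{i:h_i>x\}|.$$
*If all but at most $M$ concepts have $a_i\le\alpha$, then*
$$V_t\le\tfrac32x+M+\frac{\alpha(t-1)}{\log x}.$$

*Proof.* Since ages are distinct, the concepts with $h_i\le x$ contribute at most $S(x)$. A concept with $a_i\le\alpha$ and $h_i>x$ has been shown at least $(\log x)/\alpha$ times. ∎

The next lemma says that a much harder concept cannot overtake an easier one, whatever the responses. Let $k_i$ denote the number of earlier showings of concept $i$.

**Lemma 10 (No overtaking).** *Let $a_j\le b_w/2$. Suppose that, on a run of greedy, every step up to $t$ satisfies*
$$2^{b_w}h_w\le R/4,\qquad 2^{-R/h_w}<b_w/9.$$
*Then $k_j<k_w$ at each of these steps at which $j$ is shown.*

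*Proof.* At a first violation we must have $k_j=k_w$. If both counts are zero, $w$ has the larger gain because $b_w>b_j$, a contradiction.

Otherwise $w$ reached this count before $j$ did, so $d_w>d_j$. Also $h_w\ge h_j$. Put $u=2^{b_w}-1$, and note that $2^{a_j}-1\le u/2$ by convexity. From (2), (3) and Lemma 8(a,b),
$$\Delta_j\le\tfrac34uh_w+S_{d_w}(h_w),\qquad
\Delta_w\ge uh_w+S_{d_w}(h_w)-\tfrac32h_w2^{-R/h_w}.$$
Since $\frac32\,2^{-R/h_w}<b_w/6<u/4$, we get $\Delta_w>\Delta_j$, again a contradiction. ∎

## Appendix C: Proofs

### C.1 Proof of Theorem 1

We show that if greedy retains few concepts, then nearly all concepts are hard. Lemma 9 then limits every other teacher.

Set $H=40v\ge20$. If $H>T/8$, then $v/v^*\ge1/320$, because $v^*\le T$. This suffices, since $\log(v^*L)\le2L$. Assume from now on that $H\le T/8$.

**Choosing a run.** By (4), $\mathbb E\sum_{t\le T}(G_t+V_t)\le2Tv$. The interval $[T/4,T/2]$ contains at least $T/5$ steps. We can therefore fix a run and a step $t$ in this interval with
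$$G_t+V_t\le10v.$$
At every step up to $t$ we have $R\ge T/2\ge4H$, so $S_R'\ge1$ on $[1,H]$.

Call concept $i$ *weak* if $2^{b_i}h_i\le H$ at step $t$. This inequality then also holds at all earlier steps. A concept with $p_i\le1/2$ at step $t$ satisfies
$$H/4\ge\Delta_i\ge\tfrac12S_R(2^{b_i}h_i)\ge\tfrac14\min\{2^{b_i}h_i,R\},$$
so it is weak. Hence at most $20v\le H$ concepts are not weak. Lemma 9 gives
$$V_s\le\tfrac52H\qquad\text{for all }s\le t.\tag5$$

Put $\lambda=400HL/T$. The main step is the following claim.

**Claim.** *Every weak concept $w$ has $b_w<2\kappa\lambda$.*

Suppose that a weak concept $w$ has $b_w\ge2\kappa\lambda$. Call $i$ *fast* if $b_i\ge\lambda$, and *slow* otherwise. Then $w$ is fast, and each slow concept $j$ has $a_j\le b_w/2$. We will show that the showings of all concepts together cannot fill the $t-1$ steps before $t$.

**An age bound.** Suppose that, at some step up to $t$, a seen, weak, fast concept $i$ satisfies
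$$\Delta_i\le S_R\big(2^{b_i}\sqrt{h_i}\big).\tag6$$
By (2) and Lemma 8(a,b),
$$\tfrac32p_ih_i\ge S_R(2^{b_i}h_i)-S_R\big(2^{b_i}\sqrt{h_i}\big)\ge h_i-\sqrt{h_i}.$$
Therefore $p_i\ge\frac16\min\{1,\log h_i\}$. If $h_i\ge2$, this gives $p_i\ge1/6$. If $h_i<2$, it gives $p_i\ge\lambda/6\ge1/T$. Since $d_i=h_i\log(1/p_i)$, condition (6) implies
$$\big(p_i\ge\tfrac16\ \text{ and }\ d_i\le3H\big)\qquad\text{or}\qquad d_i\le2L.\tag7$$

**Steps spent on weak fast concepts.** Greedy introduces concepts in nonincreasing order of $b_i$. Consider the last step before $t$ at which it introduces a fast concept, if there is one. At that step each seen concept has $\Delta_i\le S_R(2^{b_i})$, so each seen, weak, fast concept satisfies (7).

By (5), at most $15H$ concepts satisfy the first alternative of (7). At most $2L$ satisfy the second. Each weak fast concept is shown at most $(\log H)/\lambda$ times before $t$. Using $\log H\le\min\{H,L\}$, these concepts account for at most
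$$(15H+2L+1)\frac{\log H}\lambda\le\frac{18HL}\lambda$$
steps.

**Steps spent on other fast concepts.** At every step $s\le t$,
$$G_s\ge\Delta_w\ge(2^{b_w}-1)h_w\ge1/T.$$
A seen concept has $d+R\le T$, so its gain is at most
$$\sum_{j=1}^R\big(1-2^{-(d+j)/h}\big)\le T^2/h.$$
It can therefore be shown only while $h\le T^3$. Each fast concept is thus shown at most $1+3L/\lambda$ times before $t$. The fast concepts that are not weak account for at most $H+3HL/\lambda$ steps.

**Steps spent on slow concepts.** Lemma 10 applies to $w$ and any slow $j$, because
$$2^{b_w}h_w\le H\le R/4,\qquad 2^{-R/h_w}\le h_w/R\le2H/T<b_w/9.$$
So whenever $j$ is shown before $t$, concept $w$ has been seen, and
$$2^{a_j}h_j\le2^{a_j(k_j+1)}\le2^{b_wk_w/2}\le\sqrt{h_w}.$$
At such a step $\Delta_w\le\Delta_j\le S_R(\sqrt{h_w})$, and (7) gives $d_w\le3H+2L$. Every slow step therefore lies within $3H+2L$ steps after a showing of $w$. There are at most
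$$(3H+2L)\frac{\log H}\lambda\le\frac{5HL}\lambda$$
such steps.

Adding the three counts,
$$\frac T4-1\le t-1\le H+\frac{26HL}\lambda\le\frac T8+\frac{26T}{400}=0.19\,T.$$
This is false for $T\ge20$, which proves the claim.

**Bounding the optimum.** Let $y=\kappa^2HL$. By the claim, all but at most $H$ concepts have $a_i\le2\kappa^2\lambda=800y/T$. Lemma 9 with $x=\sqrt y$ gives
$$v^*\le\tfrac32\sqrt y+H+\frac{1600y}{\log y}=O\left(\frac y{\log y}\right).$$
Here $H\le2y/\log y$, because $\log y\le2\kappa^2L$. Since $y=40\kappa^2vL$, we obtain
$$\frac v{v^*}=\Omega\left(\frac{\log y}{\kappa^2L}\right).$$
Finally, $L\le y$ and $v^*=O(y)$, so $\log(v^*L)=O(\log y)$. All the constants are absolute. ∎

### C.2 Proof of Theorem 2

Call the first two concepts *easy* and the others *hard*. No half-life ever exceeds $2^{\alpha T}=\sqrt T$. For large $T$, Lemma 10 therefore applies to each easy $w$ and each hard $j$ while $R\ge T/L$.

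Let $k=\lceil2/\alpha\rceil$, and suppose that a hard concept is shown for the $k$th time during this period. Its gain is at most
$$S(2^{k\alpha/8})\le S(1.2)\le1.3.$$
By Lemma 10, both easy concepts have been shown at least $k$ times, so both have half-life at least 4. One of them has age at least 2. By (2) and (3), its gain is at least
$$(1-o(1))S_2(4)=(1-o(1))\big(2^{-1/4}+2^{-1/2}\big)>1.5.$$
This contradicts the greedy choice.

So all hard concepts have half-life at most $1.2$ while $R\ge T/L$, and Lemma 9 gives $V_t\le3.8$. At most $T/L+2$ terms of the objective remain. Each is at most $3+L/2$, by Lemma 9 with $x=2$. Hence $v\le5$ for large $T$.

Now cycle through $m=\min\{n,\lfloor L/(64\log L)\rfloor\}$ concepts. After $T/2$ steps, each has been shown at least $T/(4m)$ times. Thus
$$\log h\ge\frac\alpha8\cdot\frac T{4m}=\frac L{64m}\ge\log L.$$
From then on each of these concepts has $d\le m\le h$, and so has recall at least $1/2$. This gives $v^*\ge m/4$. ∎

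### C.3 Proof of Theorem 4

Define
$$K=\frac{\log(aT^2)}a,\qquad\mu=\min\{n,T/K\},\qquad I=\int_0^T\min\{n,t/K\}\,dt=nT\,\Psi(nK/T).$$
For large $T$ we have $L\le aK\le3L$. The assumptions give $K\to\infty$, $L=o(\mu)$ and $\mu=o(T)$. Also $T\mu/2\le I\le T\mu$.

Fix $\eta\in(0,1/10)$ and put $H_\pm=aT^{2\pm\eta}$. A seen concept is *open* if $h<H_-$, and *closed* otherwise.

**Lemma 11.** *For large $T$, greedy has at most $9L$ open concepts at every step with $R\ge T/L^2$.*

*Proof.* Let $B=2^b=T^{o(1)}$. We show that an open concept of age $d\ge8L$ has gain greater than $S_R(B)$, the gain of an unseen concept. This suffices: the number of open concepts grows only at an introduction, and at such a step their distinct ages must all be below $8L$.

First suppose $h\le T^{1-\eta/4}$. Then $Bh\le R/4$, so
$$\Delta-S_R(B)\ge B(h-1)-\tfrac32ph.$$

- If $h\le4$, this is positive because $p\le T^{-2}$ and $h-1\ge b\ln2\ge1/T$.
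- If $h>4$ and $B\ge2$, it is positive because $B(h-1)>\frac32h$.
- If $h>4$ and $B<2$, then (2) and (3) give $\Delta\ge(1-o(1))S(4)>3\ge S_R(B)$.

Now suppose $T^{1-\eta/4}<h<aT^{2-\eta}$. By Lemma 8(d),
$$\Delta\ge\frac{\min\{b,1\}}{300}\cdot\frac{\min\{h^2,R^2\}}h\ge\frac{\min\{b,1\}}{300a}\,T^{\eta/2}\ge\frac{T^{\eta/2}}{300\max\{\kappa,L\}}.$$
For large $T$ this exceeds $\frac32B\ge S_R(B)$. ∎

#### C.3.1 Upper bound for greedy

Let $N_t$ be the number of concepts seen before step $t$. A closed concept has been shown at least $(\log H_-)/a\ge(1-\eta)K$ times. So, while $R\ge T/L^2$,
$$V_t\le N_t\le\min\left\{n,\ 9L+\frac t{(1-\eta)K}\right\}.\tag8$$
By Lemma 9, each of the remaining $O(T/L^2)$ terms is at most $\min\{n,3+aT\}=O(L\mu)$. Therefore
$$Tv\le\frac I{1-\eta}+o(T\mu).\tag9$$

#### C.3.2 Lower bound for greedy

Let $\eta T\le t\le(1-\eta)T$. By (8), $N_t\le2\mu$. Each showing before $t$ belongs to at least one of the following four groups, where $h$ is the half-life just before the showing.

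1. *Showings with $h<L^2$.* There are at most $1+2(\log L)/b=o(K)$ per concept.

2. *Successes with $h<H_+$.* There are at most $1+(\log H_+)/a\le1+(1+\eta)K$ per concept.

3. *Failures with $h\ge L^2$.* Let $Z$ be their total number. Given the past, a showing fails with probability at most $d/h$. A concept that is open with age $d$ has been open at each of the last $d$ steps. By Lemma 11, the ages at showings of open concepts therefore sum to at most $9LT$. The ages at showings of any single concept sum to at most $T$. Thus
$$\mathbb EZ\le\frac{9LT}{L^2}+\frac{2\mu T}{H_-}=o(T).$$

4. *Showings with $h\ge H_+$.* Suppose $N_t<n$. An unseen concept was then always available, so every showing had gain at least $1/2$. Termwise comparison gives $S_R(2^ah)-S_R(h)\le aT^2/h$. Hence
$$\frac12\le\Delta\le\frac{aT^2+dT}h\le T^{-\eta}+\frac{dT}{H_+}.$$
This forces $d\ge aT^{1+\eta}/4$. There are at most $4T^{-\eta}/a=o(K)$ such showings per concept.

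For large $T$, either $N_t=n$ or $t-1-Z\le(1+2\eta)KN_t$. In both cases,
$$N_t\ge\frac{\min\{n,t/K\}}{1+2\eta}\left(1-\frac{1+Z}t\right).$$
Consequently $\mathbb EN_t\ge(1-3\eta)\min\{n,t/K\}$, uniformly over our range of $t$.

It remains to show that these concepts are remembered. Put $Q=\frac12\min\{H_-,\eta T\}$. Since $\mu\le aT$ and $\mu=o(T)$, we have $\mu=o(Q)$. For a closed concept, (2) and Lemma 8(c) give $(1-p)Q\le G_t$. Therefore
$$V_t\ge N_t-9L-2\mu G_t/Q.$$
By (4) and (9), $\sum_t\mathbb EG_t\le2T\mu$. Summing over our range of $t$ gives
$$Tv\ge(1-3\eta)I-2\eta T\mu-o(T\mu).$$
Since $\eta$ is arbitrary and $I\ge T\mu/2$, this and (9) prove $Tv\sim I$.

#### C.3.3 The optimal utility

Put $K^*=\log(aT)/a$, and define $\mu^*$ and $I^*$ as above with $K^*$ in place of $K$. Both $K^*$ and $\mu^*$ tend to infinity.

For the upper bound, use Lemma 9 with $x=aT/\log^2(aT)$. In every history,
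$$V_t\le\min\{n,(t+o(T))/K^*\},$$
uniformly in $t$. Summing gives $Tv^*\le I^*+o(T\mu^*)=(1+o(1))I^*$.

For the lower bound, fix an integer $q\ge2$, and call a concept *finished* once $h\ge aT$. Consider the following policy.

- At a step divisible by $q$, show the finished concept of greatest age, if one exists.
- At all other steps, show the first unfinished concept, or any concept if all are finished.

At most $T/K^*$ concepts finish within the horizon. Each finished concept therefore has age at most $q(T/K^*+1)=o(aT)$, and recall $1-o(1)$.

The current unfinished concept has age at most 2 at each showing after its first. Once its half-life reaches $2q$, each showing succeeds with probability at least $1-1/q$. The expected number of showings needed to finish it is thus at most
$$1+\frac{\log(2q)}b+\frac{K^*+1}{1-1/q}=\frac{(1+o(1))K^*}{1-1/q}.$$
For the analysis, let the policy continue past step $T$. The $i$th concept finishes at expected time at most $iK'$, where $K'=(1+o(1))K^*/(1-1/q)^2$. By Jensen's inequality,
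$$Tv^*\ge(1-o(1))\sum_{i=1}^n(T-iK')^+\ge(1-o(1))\left(\frac{K^*}{K'}I^*-T\right).$$
Since $T=o(I^*)$ and $q$ is arbitrary, $Tv^*\sim I^*$. ∎

### C.4 Proof of Theorem 6

Fix $\eta\in(0,1-\delta)$. In this proof, a seen concept is *open* if $h<T^{2-\delta-\eta}$. Consider a step with $R\ge T/L^2$ at which the chosen plan starts with an unseen concept $j$. We claim that every open concept outside the plan has age below $L^3$.

Suppose that an open concept $i$ outside the plan has age at least $L^3$. Let $h$ and $p$ be its half-life and recall. Suppose $j$ occurs $r$ times in the plan, and put $B=2^{ar}\le T^\delta$. Let $R'\ge R-k$ be the remaining horizon at its last occurrence.

Replace $j$ by $i$ throughout the plan. Up to that last occurrence, the recall of $i$ in the new plan is at least that of $j$ in the old plan. Other concepts are unaffected. So the value increases by at least
$$D=S_{R'}(Bh)-S_{R'}(B)-pS_R(h).$$

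If $h\le L^2$, then $p\le1/T$ and $Bh\le R'/4$. Since $h\ge2^a$, we get
$$D\ge B(h-1)-\tfrac32L^2/T>0.$$

If $h>L^2$, then
$$D\ge S_{R'}(Bh)-S_{R'}(h)-\tfrac32B-k.$$
Apply Lemma 8(d) at the point of $[h,2^{-a}Bh]$ closest to $R'$. This gives
$$S_{R'}(Bh)-S_{R'}(h)\ge\frac{\min\{a,1\}}{300}\min\left\{2^{-a}Bh,\ R',\ \frac{R'^2}h\right\}.$$
The three terms are at least $2^{-a}BL^2$, $T^{1-o(1)}$ and $T^{\delta+\eta-o(1)}$, respectively. Each is of larger order than $B+k$, so again $D>0$. Both cases contradict the optimality of the plan, which proves the claim.

There are therefore at most $L^3+k+1$ open concepts while $R\ge T/L^2$. Every other seen concept has been shown at least $(2-\delta-\eta)L/a$ times. Summing as in C.3.1, the average total recall is at most
$$(1+o(1))\frac{aT}{2(2-\delta-\eta)L}.$$
Theorem 4 gives $v^*\sim aT/(2L)$. Letting $\eta\to0$ completes the proof. ∎

### C.5 Proof of Proposition 7

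**Parameters $(1/2,0,0)$.** Until the first success, all half-lives equal 1, and (1) becomes
$$\Delta=S_R(1)-p\big(2S_R(1)-S_R(\sqrt2)\big).$$
The bracket is positive, since $S_R(\sqrt2)\le S(\sqrt2)S_R(1)$ and $S(\sqrt2)<2$. Greedy therefore picks a concept of lowest recall, and so cycles through all $n$ concepts.

Each review succeeds with probability $2^{-n}$. The probability of any success is at most $T2^{-n}\le1/T$. Without a success, $V_t\le S(1)=1$ throughout. Hence $F(\pi^{\rm g})\le1/n+1/T\le2/n$.

Instead, show each concept $\lceil16L\rceil+1$ times in a row, and then continue arbitrarily. Each showing in a block after the first succeeds with conditional probability at least $1/2$. With probability $1-o(1)$, a given concept has at least $4L$ successes and reaches half-life $T^2$. The blocks take $O(nL)=o(T)$ steps, so the utility tends to 1.

**Parameters $(1,1,-L-3)$.** One showing gives half-life $1/(4T)$, so an unseen concept has gain at most $2^{1-4T}$. The concept shown at the preceding step has $1/(4T)\le h\le2^T$. Its gain is
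$$\sum_{j=1}^R\big(2^{-j/(2h)}-2^{-(j+1)/h}\big).$$
All terms are nonnegative. With $z=2^{-1/(2h)}$, the first term is
$$z-z^4\ge z(1-z)\ge2^{-2T}\cdot2^{-T-2},$$
which exceeds $2^{1-4T}$ for $T>3$. So greedy shows one concept for the entire session, and $F(\pi^{\rm g})\le1/n$.

Showing every concept $\lceil3L\rceil+3$ times raises all half-lives to at least $T^2$ within $o(T)$ steps. Hence $F(\pi^*)\to1$. ∎
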